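# Implicit Regularization from SGD without Gaussian Data: A Sharp Comparison with Ridge Regression and Multi-Epoch Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou et al. (2021) showed that, on Gaussian least squares problems with a slowly decaying spectrum, one pass of unregularized SGD competes with optimally tuned ridge regression, given logarithmically more samples. We extend this comparison to general data distributions. The number of extra samples is controlled by one geometric quantity $\kappa$: the squared radius of the data divided by the smallest eigenvalue of their Gram matrix. We prove that (1) for every target and noise level, SGD with $O_\varepsilon(\kappa^2+\kappa\log N)\cdot N$ samples has at most $1+\varepsilon$ times the excess risk of ridge regression with $N$ samples and any nonnegative penalty, and (2) the exponent $2$ is optimal. The same guarantee holds against gradient descent and with-replacement SGD run for at least the equivalent of one epoch, with any weight decay. No independence, symmetry or hypercontractivity of the features is needed. In particular, for the neural tangent kernel of a ReLU network and any distribution with separated inputs, training to convergence with tuned weight decay is worth at most a polylogarithmic factor in data.

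## 1 Introduction

A single pass of stochastic gradient descent (SGD) regularizes without any penalty. Zou et al. [23] measured this effect by *sample inflation*: how many more samples does SGD need to match tuned ridge regression on the same problem? Up to a constant factor in the risk, they found no inflation for one-hot data. For Gaussian data with bounded signal-to-noise ratio and a slowly decaying spectrum, they found logarithmic inflation. They also gave instances on which ridge regression needs almost quadratically more samples than SGD.

Such comparisons are motivated by neural networks, but the existing tools do not reach even linearized networks. A comparison needs a *lower* bound on the risk of ridge regression for each fixed target and each penalty, including zero. The bounds used in [22, 23] rely on independent, symmetric coordinates. Kernel features have neither property, and Wu et al. [22] leave more general distributions open. This leads to our question:

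> *On a general data distribution, how many samples does one pass of SGD need to match explicit regularization?*

**Our Contributions.** Let $R$ be the radius of the data. Let $\mu$ be a high-probability lower bound on the smallest eigenvalue of the Gram matrix of $2N$ inputs, and put $\kappa=R^2/\mu$.

- SGD with $O_\varepsilon(\kappa^2+\kappa\log N)\cdot N$ samples is within a factor $1+\varepsilon$ of ridge regression, minimum-norm interpolation and multi-epoch training on $N$ samples (Theorem 5.1). This holds for every target and every signal-to-noise ratio. A variance-reduced variant matches ridge regression under arbitrary input-dependent noise (Theorem 5.2).
- The inflation $\kappa^2$ is necessary already for inputs with two nonzero entries, whatever the stepsizes, momentum or averaging (Theorem 4.1).
- For deep ReLU neural tangent kernels the inflation is polylogarithmic on every distribution with separated inputs (Corollary 5.3).
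- When $\kappa$ is bounded, the Gaussian risk formula for ridge regression holds up to constants for all bounded features (Theorem 5.4).

The main new tool is a lower bound on the bias of any estimator that shrinks an interpolant (Lemma 6.1). It compares the estimator with an independent copy of itself and uses no random matrix theory.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\eqsim b$ if also $b\lesssim a$. For a positive semidefinite operator $A$, we write $\|w\|_A^2=w^\top Aw$. A scalar added to an operator stands for that multiple of the identity.

## 2 Related Work

**Instance-wise Comparisons.** Early comparisons with ridge regression used a fixed design or an isotropic prior [1, 8]. After [23], Wu et al. [22] proved that gradient descent dominates ridge regression for independent sub-Gaussian coordinates. Kim et al. [15] proved that principal component regression dominates monotone spectral filters.

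Closest to our setting, Kahalé [14] works under moment conditions and compares ridge regression with a positive penalty to SGD with an initial regularization. The case $\mu=0$ of Theorem 5.1 is a statement of that kind. Our focus is on small and zero penalties, which any comparison with *tuned* ridge regression must include. Theorem 4.1 shows that bounded data alone do not suffice there.

**Excess Risk Bounds for Ridge Regression.** Sharp bounds for independent coordinates appear in [4, 21]. It is known that high-dimensional kernels induce their own ridge penalty [11, 17]. More general features have been treated through upper bounds [5], deterministic equivalents under concentration assumptions [18], and bounds averaged over the target [2]. Lemma 6.1 shows that the induced penalty biases *each fixed target*, assuming only a bound on the Gram matrix.

Our upper bound for ridge regression uses exchangeability in the manner of [19]. The recursion in Lemma 6.2 resembles the one used for randomly pivoted Cholesky [7].

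**Excess Risk Bounds for SGD.** We use the moment condition of [3], the covariance bound of [13], and the usual bias–variance decomposition [24]. The variance-reduced method is an unregularized version of streaming SVRG [10].

**Neural Tangent Kernels.** Wide networks in the lazy regime train as kernel machines [12]. The smallest Gram eigenvalue is the standard parameter in their *optimization* theory [9]. Here it also bounds the *statistical* value of reusing data.

## 3 Problem Setup and Preliminaries

The feature vector $x$ lies in a separable Hilbert space. Its second moment $H=\mathbb E[xx^\top]$ has finite trace and eigenpairs $(\lambda_i,v_i)$. We discard the null space of $H$. Let $f(x)=\mathbb E[y\mid x]$ and $\xi=y-f(x)$.

**Assumption 3.1.** We have $\mathbb E[\|x\|^2xx^\top]\preceq R^2H$ and $\mathbb Ey^2<\infty$. The function $f$ is an $L^2$ limit of linear functions of $x$.

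This assumption is in force throughout. The first condition holds if $\|x\|\le R$, and for Gaussian data with $R^2=3\operatorname{tr}H$. It implies $\lambda_1\le R^2$. The condition on $f$ is automatic for universal kernels.

**Assumption 3.2 (Constant noise level).** $\mathbb E[\xi^2\mid x]=\sigma^2$.

The excess risk is $\mathrm{Risk}(\hat w)=\mathbb E(\langle\hat w,x\rangle-f(x))^2$, averaged over the training data and a fresh $x$. Write $f(x)=\sum_if_i\langle v_i,x\rangle/\sqrt{\lambda_i}$, and define

$$
B(\theta)=\sum_i\frac{\theta^2f_i^2}{(\lambda_i+\theta)^2},\qquad
V(\theta)=\mathbb E\big[\xi^2\|(H+\theta)^{-1}x\|_H^2\big].
$$

Under Assumption 3.2, $V(\theta)=\sigma^2\sum_i\lambda_i^2/(\lambda_i+\theta)^2$. The functions $B(\theta)$ and $\theta^2V(\theta)$ are nondecreasing, while $B(\theta)/\theta^2$ and $V(\theta)$ are nonincreasing.

All estimators below are linear in the labels. Hence $\mathrm{Risk}=\mathrm{Bias}+\mathrm{Var}$, where $\mathrm{Bias}$ is the risk on noiseless labels.

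**SGD with Tail-Averaging.** Starting from $w_0=0$, each step uses a fresh example:

$$
w_t=w_{t-1}+\gamma_t\big(y_t-\langle w_{t-1},x_t\rangle\big)x_t,\qquad
\gamma_t=\min\Big\{\gamma,\ \frac{R^{-2}+\gamma_1+\dots+\gamma_{t-1}}{n_0}\Big\}.
$$

The stepsize grows geometrically for some number $t_0$ of steps and then equals $\gamma$. We take $2n$ steps at $\gamma$ and output the average $w_{\rm sgd}$ of the last $n$ iterates. Thus $N_{\rm sgd}=t_0+2n$. Apart from the initial ramp, this is the algorithm of [23].

**Ridge Regression and Other Batch Estimators.** Let $X$ have the $N$ training inputs as rows, and let $K=XX^\top$.

**Definition 3.3.** A *batch estimator with penalty range* $[\lambda,\bar\lambda]\subset[0,\infty)$ has the form

$$
\hat w=X^\top(K+\Lambda)^{-1}\mathbf y,\qquad \lambda I\preceq\Lambda\preceq\bar\lambda I .
$$

The symmetric matrix $\Lambda$ may depend on $X$ and on the problem instance, but not on the labels. We use the pseudoinverse if needed.

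The following methods are covered.

- *Ridge regression* has $\Lambda=\lambda I$. Minimum-norm interpolation is the case $\lambda=0$.
- *Gradient descent* from zero on $\frac12\|Xw-\mathbf y\|^2+\frac\lambda2\|w\|^2$, with steps $0\le\eta_t\le(\|K\|+\lambda)^{-1}$ and $\sum_t\eta_t\ge\tau$, has range $[\lambda,\lambda+1/\tau]$. Indeed, it outputs $X^\top\varphi(K)\mathbf y$ with $\varphi(z)=\big(1-\prod_t(1-\eta_t(z+\lambda))\big)/(z+\lambda)$, and the product lies between $0$ and $(1+\tau(z+\lambda))^{-1}$.
- *Multi-epoch SGD* with replacement and stepsizes $N\eta_t$ has that gradient descent iterate as its conditional mean. Its risk is therefore at least as large [25]. One epoch at stepsize $1/R^2$ corresponds to $\tau=1/R^2$.

**Spread Distributions.** Our only geometric condition concerns unlabeled data.

**Definition 3.4.** For $\mu\in[0,R^2]$, the distribution is *$(\mu,\delta)$-spread at sample size $N$* if the Gram matrix of $2N$ independent inputs has smallest eigenvalue at least $\mu$ with probability at least $1-\delta$.

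Every distribution is $(0,0)$-spread. When $\lambda+\mu>0$, we put

$$
\theta_-=\frac{\lambda+\mu}N,\qquad \theta_+=\frac{\bar\lambda+R^2}N,\qquad
\kappa=\frac{\theta_+}{\theta_-}=\frac{\bar\lambda+R^2}{\lambda+\mu}\ge1 .
$$

For ridge regression, $\kappa\le R^2/\mu$ for all $\lambda\ge0$. For gradient descent with $\tau\ge1/R^2$, we have $\kappa\le2R^2/\mu$ for all $\lambda\ge 0$.

## 4 Warm-Up: Two-Hot Least Squares Problems

On one-hot data SGD needs no sample inflation [23]. A second nonzero coordinate changes this.

Call a method *one-pass linear* if it starts from zero, uses each example in one update, and combines earlier iterates and stochastic gradients with deterministic scalar coefficients. This allows any stepsizes, minibatches, momentum, weight decay and averaging.

**Theorem 4.1 (Worst-case comparison, two-hot data).** Let $A\ge1$, $\mu\in(0,\frac12]$, $\delta>0$ and $N\ge CA^2/\mu$, where $C$ is an absolute constant. There is an instance with two nonzero entries per input, $\|x\|\le1$ and $\mathbb Ef^2\le\sigma^2=1$, which is $(\mu,\delta)$-spread at sample size $N$ and has the following property. Any one-pass linear method whose risk is at most $A$ times that of minimum-norm interpolation with $N$ samples uses at least

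$$
\frac{N}{2000A^2\mu^2}
$$

samples.

Here $\kappa=1/\mu$, so the inflation is at least of order $\kappa^2$. The obstruction is statistical. Interpolation regularizes each example according to the length of its private component, so it can treat two directions with the same eigenvalue differently. The mean of a one-pass linear method cannot.

## 5 General Least Squares Problems

Up to a logarithm, Theorem 4.1 describes the worst case. Throughout this section $\mathcal L=\log(2\kappa N/\varepsilon)$.

**Theorem 5.1 (Instance-wise comparison, general data).** Let $\varepsilon\in(0,1]$. Suppose that Assumption 3.2 holds, that the distribution is $(\mu,\varepsilon/32)$-spread at sample size $N$, and that $\lambda+\mu>0$. There are SGD parameters, depending only on $(N,R,\lambda,\bar\lambda,\mu,\varepsilon)$, with

$$
N_{\rm sgd}\lesssim\Big(\frac{\kappa^2}{\varepsilon}+\frac{\kappa\mathcal L}{\varepsilon^{3/2}}\Big)N, \tag{1}
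$$

such that every batch estimator $\hat w$ with $N$ samples and penalty range $[\lambda,\bar\lambda]$ satisfies

$$
\mathrm{Risk}(w_{\rm sgd})\le(1+\varepsilon)\,\mathrm{Risk}(\hat w).
$$

The factor $1+\varepsilon$ matters when learning curves are flat, since a constant factor in risk can then hide a large factor in samples. If $\sigma=0$, the proof does not need the term $\kappa^2/\varepsilon$ and does not use $\bar\lambda$. It then covers every stopping time of gradient descent.

For Gaussian data, the standard singular value bound for a $2N\times8N$ Gaussian matrix gives $\mu=N\lambda_{8N}/2$ and $\delta=e^{-N/4}$. For ridge regression this yields $\kappa\lesssim\operatorname{tr}H/(N\lambda_{8N})$, which is of the order of the flatness parameter of [23] at $8N$. When $\lambda_i=i^{-\alpha}$ with $0\le\alpha\le1$ and the dimension satisfies $8N\le d\lesssim N$, we recover their $\log^2N$ inflation with no restriction on the signal-to-noise ratio. For large $\kappa$ their Gaussian bound is linear in $\kappa$. By Theorem 4.1, that rate does not extend to general data.

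Assumption 3.2 fails for classification labels. It can be removed by using *anchored SGD*, which is still one-pass and unregularized. Given $T$ and $n$, let $J=\max\{1,\lceil\log_2(TR^2)\rceil\}$, $T_j=2^{j-J}T$ and $a_0=0$. Stage $j=1,\dots,J$ has three steps.

1. Let $\hat g$ be the average of $(y-\langle a_{j-1},x\rangle)x$ over $n$ fresh examples.
2. From $d_0=0$, run $d_t=d_{t-1}+\frac{T_j}n(\hat g-x_tx_t^\top d_{t-1})$ on $2n$ fresh inputs.
3. Set $a_j=a_{j-1}+\frac1n\sum_{t=n+1}^{2n}d_t$.

The output is $a_J$.

**Theorem 5.2 (Instance-wise comparison, arbitrary noise).** Let $\varepsilon\in(0,1]$. Suppose that $\|x\|\le R$, that the distribution is $(\mu,\varepsilon/32)$-spread at sample size $N$, and that $\lambda+\mu>0$. Then anchored SGD, with $\mathcal L$ times the number of samples in (1), has risk at most $1+\varepsilon$ times that of ridge regression with penalty $\lambda$ and $N$ samples.

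Both theorems apply to wide networks, with no condition on the target.

**Corollary 5.3 (Wide ReLU networks).** Let $x$ be the neural tangent feature of a unit-norm input $u$, for an infinitely wide ReLU network with $L\ge2$ hidden layers. Let $(u,y)$ have any distribution with $\mathbb Ey^2<\infty$. Suppose that, for some $\Delta,\varepsilon\in(0,1]$, two independent inputs satisfy

$$
\mathbb P\big(|\langle u,u'\rangle|>1-\Delta\big)\le\frac{\varepsilon}{64N^2}.
$$

Put $N'=C_L\,\varepsilon^{-3/2}\Delta^{-1}N\log^{3/2}(4N/\varepsilon)$, where $C_L$ depends only on $L$.

1. Under Assumption 3.2, tuned SGD with at most $N'$ samples is within a factor $1+\varepsilon$ of ridge regression with $N$ samples and any $\lambda\ge0$. The same holds against gradient descent and multi-epoch SGD as in Section 3, with any weight decay and any $\tau\ge1/R^2$.
2. With no assumption on the noise, tuned anchored SGD with at most $N'\log(4N/(\varepsilon\Delta))$ samples is within a factor $1+\varepsilon$ of ridge regression with $N$ samples and any $\lambda\ge0$.

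For example, the hypothesis holds with $\Delta=\frac12$ in input dimension $d\ge C\log(2N/\varepsilon)$, for every distribution whose density with respect to the uniform measure on the sphere is at most $e^{d/16}$.

The lower bounds behind these results are tight.

**Theorem 5.4 (Risk of ridge regression).** Suppose that $\|x\|\le R$, that Assumption 3.2 holds, and that the distribution is $(\mu,\delta)$-spread at sample size $N$ with $\delta\le1/16$. Let $\hat w$ be ridge regression with $\lambda+\mu>0$, and let $F=B(\theta_+)+V(\theta_+)/N$. There is an event $\mathcal A$, depending only on $X$, with $\mathbb P(\mathcal A)\ge1-4\delta$ and

$$
\mathrm{Risk}(\hat w)\ge\frac{F}{7\kappa^2},\qquad
\mathbb E\big[\mathbf 1_{\mathcal A}(\langle\hat w,x\rangle-f(x))^2\big]\le32\kappa^2F .
$$

The quantity $F$ has the form of the bounds in [21], and it depends only on $R$, $\lambda$, $N$, $\sigma$, the spectrum and the coefficients $f_i$.

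Finally, the strict advantage of SGD does not require a specially constructed distribution.

**Corollary 5.5 (Best-case comparison, general data).** Fix any instance satisfying Assumption 3.2 with $\sigma>0$ and $\lambda_i\eqsim i^{-a}$ for some $a>1$. Suppose that $f\neq0$ and that only finitely many $f_i$ are nonzero. To match tuned SGD, ridge regression with any $\lambda\ge0$ needs

$$
N\ge c\,\big(N_{\rm sgd}/\log^2N_{\rm sgd}\big)^{1+1/(2a)}
$$

samples for all large $N_{\rm sgd}$, where $c>0$ depends on the instance.

This is the saturation effect of ridge regression, proved for Hölder continuous kernels in [16].

## 6 An Overview of the Proof

Theorem 5.1 follows from three bounds, proved in Appendix B.

**Lemma 6.1 (Bias of batch estimators).** Suppose that the distribution is $(\mu,\delta)$-spread at sample size $N$, with $\delta\le1/16$ and $\lambda+\mu>0$. Then every batch estimator satisfies, for all $\theta>0$,

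$$
B(\theta)\le\frac{1+4\theta^2/\theta_-^2}{1-4\delta}\;\mathrm{Bias}.
$$

In particular, $\mathrm{Bias}\ge B(\theta_-)/7$.

**Lemma 6.2 (Variance of batch estimators).** Under Assumption 3.2, every batch estimator satisfies $\mathrm{Var}\ge V(\theta_+)/N$, where $\theta_+=(\bar\lambda+R^2)/N$.

**Lemma 6.3 (Risk of SGD).** Under Assumption 3.2, let $\gamma\le1/(2R^2)$, $1\le n_0\le n$ and $T=n\gamma$. Then $t_0\le1+2n_0\log(1+TR^2)$, and

$$
\mathrm{Risk}(w_{\rm sgd})\le\sum_if_i^2e^{-2T\lambda_i}+\frac{32R^2T}{n_0}B(1/T)+\frac{32}{n}V(1/T).
$$

The first term is at most $B(1/T)$.

**Proof Sketch of Lemma 6.1.** On noiseless data, a batch estimator $u=X^\top\alpha$ satisfies $\|u\|^2\le\langle u,w^*\rangle$. Its Euclidean variance is therefore at most $\langle m,w^*-m\rangle$, where $m$ is its mean.

Spread forces two independent copies of $u$ apart, so the same variance is at least of order $\mu\,\mathbb E\|\alpha\|^2$. Together, the two bounds show that a small bias forces small dual coefficients $\alpha$. These in turn make $\|m\|_{H^{-1}}$ small. So any target that a batch estimator learns is close to a smooth target, and SGD learns smooth targets.

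**Proof Sketch of Theorem 5.1.** Choose $T$ of order $1/\theta_-$, so that the bias of SGD matches Lemma 6.1. Since $V(\theta_-)\le\kappa^2V(\theta_+)$, a sample size of order $\kappa^2N$ brings its variance below Lemma 6.2. The ramp controls the sampling noise caused by large early residuals, at the cost of the logarithm.

## 7 Conclusions

One pass of SGD competes with explicit regularization on any distribution whose Gram matrices are bounded away from singularity. The worst-case sample inflation is $\kappa^2$, up to a logarithm.

The results have four main limitations. For a fixed distribution and $\lambda=0$, the parameter $\kappa$ grows with $N$, so the bounds say most about high-dimensional data. Frequent duplicates force $\mu=0$, so we do not recover the one-hot theorem of [23] at small penalties. Multi-epoch SGD without replacement is not covered. Corollary 5.3 concerns the kernel regime and says nothing about feature learning.

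## Appendix A. Proof for Two-Hot Least Squares

**The instance.** Put $c=7\sqrt A$, $a=c\mu/N$ and $k=\lceil\mu^{-2}\rceil\le2\mu^{-2}$. For $C$ large enough, we have $ak\le\frac12$, $c^4\le N$ and $e^{-N/8}\le c^{-2}$.

Take orthonormal vectors $e_0,\dots,e_k,e'_1,\dots,e'_M$. Draw $I\in\{1,\dots,k\}$, $J\in\{1,\dots,M\}$ and a sign $\varsigma$ independently and uniformly. With probability $\frac12$ each, let

$$
x=\sqrt a\,e_0+\varsigma\sqrt\mu\,e'_J\qquad\text{or}\qquad x=\sqrt{ak}\,e_I+\varsigma\, e'_J/\sqrt2 .
$$

Then $\|x\|\le1$ and $H$ is diagonal. Its entries are $a/2$ on $e_0,\dots,e_k$ and at most $1/M$ elsewhere. Let $w^*$ be a multiple of $e_0$ with $\|w^*\|_H^2=s:=c^4/N$, and let the noise be standard Gaussian.

With probability at least $1-2N^2/M$, the indices $J$ of $2N$ examples are distinct. Their Gram matrix is then at least $\mu I$. So the instance is $(\mu,\delta)$-spread for large $M$.

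**Risk of interpolation.** The matrix $K$ takes values in a finite set that does not depend on $M$. Hence repeated indices $J$, and the coordinates $e'_j$, contribute $o(1)$ to the risk as $M\to\infty$.

Suppose the indices $J$ are distinct. Let $N_i$ count the examples that involve $e_i$, and let $Y_i$ be the sum of their labels. Eliminating the private coordinates from the minimum-norm problem gives

$$
\hat w_0=\frac{\sqrt a\,Y_0}{N_0a+\mu},\qquad \hat w_i=\frac{\sqrt{ak}\,Y_i}{N_iak+1/2}\quad(1\le i\le k).
$$

There are three contributions to the risk.

- Since $\mathbb P(N_0<N/4)\le e^{-N/8}$, the bias is at most $s(16/c^2+e^{-N/8})\le17c^2/N$.
- The variance along $e_0$ is at most $\frac a2\cdot\frac1{4\mu}=\frac c{8N}$.
- The variance along $e_1,\dots,e_k$ is at most $\frac a2\cdot4ak\cdot\frac N2\le2c^2/N$.

For large $M$ the risk is therefore at most $20c^2/N$.

**Risk of one-pass methods.** Consider a one-pass linear method with $n$ examples. By induction over the updates, its output is $\sum_{t\le n}y_tb_t$, where the vectors $b_t$ depend only on the inputs. Also $\mathbb E\sum_tb_tx_t^\top$ is a polynomial in $H$, because each example is independent of the points at which its gradient is evaluated.

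Let $p$ be the value of this polynomial at $a/2$. For $1\le i\le k$, Cauchy–Schwarz gives

$$
p^2=\Big(\mathbb E\sum_t\langle b_t,e_i\rangle\langle x_t,e_i\rangle\Big)^2\le n\cdot\frac a2\,\mathbb E\sum_t\langle b_t,e_i\rangle^2 .
$$

Each such direction thus contributes variance at least $p^2/n$. Hence

$$
\mathrm{Risk}\ge s(1-p)^2+kp^2/n\ge\tfrac12\min\{s,k/n\}.
$$

Since $s/2>20Ac^2/N$, a risk of at most $20Ac^2/N$ requires $n\ge kN/(40Ac^2)\ge N/(1960A^2\mu^2)$. This proves Theorem 4.1. ∎

## Appendix B. Proofs for General Least Squares

It suffices to prove the bias bounds for linear targets $f(x)=\langle w^*,x\rangle$. Indeed, $B(\theta)$ is continuous in $f\in L^2$, and upper bounds pass to $L^2$ limits by Fatou's lemma. Our lower bound uses only an event on which $K\succeq\mu I$. There $\|X^\top(K+\Lambda)^{-1}\|^2\le1/(\lambda+\mu)$, so for a fixed rule $\Lambda$ the bias on that event is continuous in $f$.

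### B.1 Proof of Lemma 6.1

Let $X'$ be an independent copy of $X$. Let $\mathcal G$ be the event that the Gram matrix of all $2N$ rows is at least $\mu I$, and define

$$
\mathcal A=\{X:\ \mathbb P(\mathcal G\mid X)\ge3/4\}. \tag{2}
$$

By Markov's inequality, $\mathbb P(\mathcal A)\ge1-4\delta\ge3/4$. For $X\in\mathcal A$ we have $K\succeq\mu I$ and $\mathbb P(\mathcal G\mid X,\ X'\in\mathcal A)\ge2/3$. Write $\mathbb E_{\mathcal A}$ for expectation given $X,X'\in\mathcal A$. Under this conditioning the two samples remain independent and identically distributed.

Let $\alpha=(K+\Lambda)^{-1}Xw^*$ and $u=X^\top\alpha$. Define $\alpha'$ and $u'$ from $X'$ in the same way. Since $\alpha^\top(K+\Lambda)\alpha=\langle u,w^*\rangle$,

$$
\|u\|^2+\lambda\|\alpha\|^2\le\langle u,w^*\rangle. \tag{3}
$$

In particular, $u$ and $\alpha$ are bounded on $\mathcal A$. Put

$$
m=\mathbb E_{\mathcal A}u,\qquad a^2=\mathbb E_{\mathcal A}\|\alpha\|^2,\qquad b=\|w^*-m\|_H .
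$$

On $\mathcal G$ we have $\|u-u'\|^2\ge\mu(\|\alpha\|^2+\|\alpha'\|^2)$. Therefore

$$
\mathbb E_{\mathcal A}\|u\|^2-\|m\|^2=\tfrac12\mathbb E_{\mathcal A}\|u-u'\|^2\ge\tfrac23\mu a^2 .
$$

Averaging (3) now gives

$$
\tfrac23(\lambda+\mu)a^2\le\langle m,w^*-m\rangle. \tag{4}
$$

For any fixed $v$, we have $\mathbb E_{\mathcal A}\|Xv\|^2\le\frac43N\|v\|_H^2$. By Cauchy–Schwarz,

$$
\langle m,v\rangle=\mathbb E_{\mathcal A}\langle\alpha,Xv\rangle\le a\sqrt{4N/3}\,\|v\|_H. \tag{5}
$$

Taking $v=w^*-m$ and using (4) gives $a\le\frac32\sqrt{4N/3}\;b/(\lambda+\mu)$. Taking the supremum over $v$ in (5) then gives

$$
\|m\|_{H^{-1}}\le a\sqrt{4N/3}\le2b/\theta_- .
$$

The decomposition $w^*=(w^*-m)+m$ therefore yields $f_i=r_i+\lambda_ig_i$, with $\sum_ir_i^2=b^2$ and $\sum_ig_i^2\le4b^2/\theta_-^2$. The number $\theta f_i/(\lambda_i+\theta)$ is a convex combination of $r_i$ and $\theta g_i$. Hence

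$$
B(\theta)\le\sum_i(r_i^2+\theta^2g_i^2)\le(1+4\theta^2/\theta_-^2)\,b^2 .
$$

Finally, Jensen's inequality gives $b^2\le\mathbb E_{\mathcal A}\|u-w^*\|_H^2\le\mathrm{Bias}/(1-4\delta)$. ∎

### B.2 Proof of Lemma 6.2

For $s>0$, let $Q_j=s\big(s+\sum_{t\le j}x_tx_t^\top\big)^{-1}\preceq I$. The Sherman–Morrison formula gives

$$
Q_j-Q_{j+1}=\frac{Q_jx_{j+1}x_{j+1}^\top Q_j}{s+x_{j+1}^\top Q_jx_{j+1}} .
$$

For fixed $z\ne0$, Cauchy–Schwarz and Assumption 3.1 give

$$
\mathbb E\frac{\langle x,z\rangle^2}{s+\|x\|^2}\ge\frac{\|z\|_H^4}{\mathbb E[\langle x,z\rangle^2(s+\|x\|^2)]}\ge\frac{\|z\|_H^2}{s+R^2}.
$$

Apply this to $z=Q_jv_i$, for which $\|z\|_H^2\ge\lambda_i(v_i^\top Q_jv_i)^2$. By Jensen's inequality, the numbers $q_j=\mathbb E\,v_i^\top Q_jv_i$ satisfy $q_j-q_{j+1}\ge\lambda_iq_j^2/(s+R^2)$. Hence $1/q_{j+1}-1/q_j\ge\lambda_i/(s+R^2)$. Since $q_0=1$,

$$
\mathbb E\,v_i^\top Q_Nv_i\le\frac{s+R^2}{N\lambda_i+s+R^2}. \tag{6}
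$$

Let $\Phi=(K+\Lambda)^{-1}$. For every $v$,

$$
\langle Xv,\Phi Xv\rangle=\sup_\alpha\big\{2\alpha^\top Xv-\alpha^\top(K+\Lambda)\alpha\big\}.
$$

This also holds for the pseudoinverse. It follows that $X^\top\Phi X\succeq X^\top(K+s)^{-1}X=I-Q_N$ for every $s>\bar\lambda$. Letting $s\downarrow\bar\lambda$ in (6),

$$
\frac{\lambda_i}{\lambda_i+\theta_+}\le\mathbb E\langle Xv_i,\Phi Xv_i\rangle\le\big(N\lambda_i\,\mathbb E\|\Phi Xv_i\|^2\big)^{1/2}.
$$

Square and sum over $i$, using $\mathrm{Var}=\sigma^2\sum_i\lambda_i\mathbb E\|\Phi Xv_i\|^2$. ∎

### B.3 Proof of Lemma 6.3

**The schedule.** Let $\Gamma_t=\gamma_1+\dots+\gamma_t$. During the ramp, $\gamma_t=(1+1/n_0)^{t-1}/(n_0R^2)$. Since $n_0\gamma\le T$, the bound on $t_0$ follows. Also $\Gamma_{t_0}\le(n_0+1)\gamma\le2T$. So all stepsizes sum to at most $4T$, and

$$
\sum_t\gamma_t^2\le4T^2/n. \tag{7}
$$

**Decomposition.** Split $w_t-w^*$ into a bias process and a variance process. The first starts at $-w^*$ and has no label noise. The second starts at $0$. They are uncorrelated, and each satisfies

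$$
\beta_t=(I-\gamma_tH)\beta_{t-1}+\gamma_t\zeta_t .
$$

Here $\zeta_t=(H-x_tx_t^\top)\beta_{t-1}$ for the bias process, with $\xi_tx_t$ added for the variance process. In both cases the $\zeta_t$ are martingale differences.

Put $\pi_{s,t}(z)=\prod_{r=s+1}^t(1-\gamma_rz)$. The tail average is

$$
\bar\beta=p_0(H)\beta_0+\sum_t\gamma_tp_t(H)\zeta_t ,
$$

where $p_t=\frac1n\sum_s\pi_{t,s}$ and the sum runs over the indices $s\ge t$ in the averaging window. Summing a geometric series shows that, for $0<z\le R^2$,

$$
0\le p_t(z)\le\min\{1,1/(Tz)\},\qquad p_0(z)\le e^{-Tz}. \tag{8}
$$

**Variance process.** We claim that $\mathbb E\beta_t\beta_t^\top\preceq2\gamma\sigma^2I$. If this holds at time $t-1$, then

$$
\mathbb E\beta_t\beta_t^\top\preceq2\gamma\sigma^2(I-2\gamma_tH+\gamma_t^2R^2H)+\gamma_t^2\sigma^2H\preceq2\gamma\sigma^2I .
$$

Thus $\mathbb E\zeta_t\zeta_t^\top\preceq(2\gamma R^2+1)\sigma^2H\preceq2\sigma^2H$. By (7) and (8),

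$$
\mathbb E\|\bar\beta\|_H^2\le\frac{8\sigma^2}n\sum_i\min\{1,T^2\lambda_i^2\}\le\frac{32}nV(1/T).
$$

**Bias process.** Here $\mathbb E\|\zeta_t\|^2\le R^2\,\mathbb E\|\beta_{t-1}\|_H^2$. Since $zp_t(z)^2\le1/T$ by (8),

$$
\mathbb E\|\bar\beta\|_H^2\le\sum_if_i^2e^{-2T\lambda_i}+\frac{R^2}TZ,\qquad Z:=\sum_t\gamma_t^2\,\mathbb E\|\beta_{t-1}\|_H^2 .
$$

Telescoping gives

$$
\sum_{t>s}\gamma_tz\,\pi_{s,t-1}(z)\le1. \tag{9}
$$

Expand each $\beta_{t-1}$ into its mean and its martingale terms. By (9),

$$
Z\le Z_0+\gamma\sum_s\gamma_s^2\,\mathbb E\|\zeta_s\|^2\le Z_0+\frac Z2,\qquad
Z_0:=\sum_if_i^2\sum_t\gamma_t^2\pi_{0,t-1}(\lambda_i)^2 .
$$

For $z\le R^2$, the schedule ensures

$$
\gamma_t\pi_{0,t-1}(z)\le\frac{(1+z\Gamma_{t-1})e^{-z\Gamma_{t-1}}}{n_0z}\le\frac1{n_0z}.
$$

With (9) and (7), the inner sum in $Z_0$ is at most $\min\{1/(n_0\lambda_i^2),\,4T^2/n\}$. Hence $Z\le2Z_0\le32T^2B(1/T)/n_0$. Adding the two processes proves the risk bound. The last claim of the lemma follows from $e^{-Tz}\le1/(1+Tz)$. ∎

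### B.4 Proof of Theorem 5.1

Set

$$
T=\frac4{\sqrt\varepsilon\,\theta_-},\qquad n_0=\Big\lceil\frac{128R^2T}\varepsilon\Big\rceil,\qquad
n=\max\Big\{n_0,\Big\lceil\frac{512\kappa^2N}\varepsilon\Big\rceil\Big\},\qquad\gamma=\frac Tn .
$$

Then $\gamma\le1/(2R^2)$. Since $R^2T\le4\kappa N/\sqrt\varepsilon$, the sample size $t_0+2n$ satisfies (1).

By Lemma 6.1 with $\theta=1/T$, the first two terms in Lemma 6.3 sum to at most

$$
\Big(1+\frac\varepsilon4\Big)B(1/T)\le\frac{(1+\varepsilon/4)^2}{1-\varepsilon/8}\,\mathrm{Bias}(\hat w)\le(1+\varepsilon)\,\mathrm{Bias}(\hat w). \tag{10}
$$

Next, $V(1/T)\le(T\theta_+)^2V(\theta_+)=16\kappa^2V(\theta_+)/\varepsilon$. So the third term is at most $V(\theta_+)/N$, which is at most $\mathrm{Var}(\hat w)$ by Lemma 6.2. ∎

### B.5 Proof of Theorem 5.2

**Variance of ridge regression.** We reduce the variance to a bias. Let $Qw$ be the error of ridge regression trained on the first $N-1$ inputs with noiseless labels from $w$. Thus $Q=\lambda(\lambda+\sum_{t<N}x_tx_t^\top)^{-1}$ if $\lambda>0$. If $\lambda=0$, then $Q$ projects onto the orthogonal complement of those inputs.

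Whenever $Qx_N\ne0$, the vector multiplying $y_N$ in $\hat w$ is $Qx_N/(\lambda+x_N^\top Qx_N)$. By exchangeability,

$$
\mathrm{Var}(\hat w)\ge\frac N{(\lambda+R^2)^2}\,\mathbb E\big[\xi_N^2\|Qx_N\|_H^2\big].
$$

The distribution is also spread at sample size $N-1$. Condition on $(x_N,\xi_N)$, and apply Lemma 6.1 with $N-1$ samples, target $w^*=x_N$ and $\theta=(\lambda+\mu)/N$. This gives

$$
\mathbb E\big[\|Qx_N\|_H^2\mid x_N\big]\ge\tfrac17\theta_-^2\|(H+\theta_-)^{-1}x_N\|_H^2 ,
$$

which is immediate if $N=1$. Therefore

$$
\mathrm{Var}(\hat w)\ge\frac{V(\theta_-)}{7\kappa^2N}. \tag{11}
$$

**One stage of anchored SGD.** Let $n\ge C_0JR^2T$ for a large absolute constant $C_0$. Write $e_j=\mathbb E\|a_j-w^*\|_H^2$ and $v=V(1/T)/n$. In stage $j$,

$$
\hat g=-H(a_{j-1}-w^*)+\hat\xi+\hat\zeta ,
$$

where $\hat\xi$ is the average of $\xi x$ and $\hat\zeta$ is the average of $(H-xx^\top)(a_{j-1}-w^*)$. Given the past, these two terms are centered and uncorrelated. Also $\mathbb E\|\hat\zeta\|^2\le R^2e_{j-1}/n$.

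With $\gamma=T_j/n$ and $\zeta_t=(H-x_tx_t^\top)d_{t-1}$, we have

$$
d_t=\varphi_t(H)\hat g+\gamma\sum_{s\le t}(I-\gamma H)^{t-s}\zeta_s,\qquad
\varphi_t(z)=\frac{1-(1-\gamma z)^t}z\le\min\Big\{2T_j,\frac1z\Big\}.
$$

Hence $\mathbb E\|\varphi_t(H)\hat g\|_H^2\lesssim e_{j-1}+v$. Let $Y=\sum_{t\le2n}\mathbb E\|d_t\|_H^2$. Then $\sum_t\mathbb E\|\zeta_t\|^2\le R^2Y$, and telescoping as in (9) gives $Y\le Cn(e_{j-1}+v)+\gamma R^2Y$. It follows that

$$
\sum_t\mathbb E\|\zeta_t\|^2\lesssim nR^2(e_{j-1}+v).
$$

**Combining the stages.** Unroll $a_k-w^*$ into its mean and the mutually uncorrelated noise terms of stages $j\le k$. Stage $k$ multiplies all earlier errors by a function of $H$ lying between $0$ and $e^{-T_kH}$.

Let $\psi(z)=\min\{1,1/(T_kz)\}$. By the bound on $\varphi_t$, the terms $\hat\xi$ and $\hat\zeta$ of stage $j$ have multipliers at most $2T_j\psi(H)$. By (8), each $\zeta_t$ of stage $j$ has a multiplier at most $(T_j/n)\psi(H)$. Using $z\psi(z)^2\le1/T_k$ and $\sum_{j\le k}T_j^2\lesssim T_k^2$, we obtain

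$$
e_k\le B(1/T_k)+Cv+\frac{CR^2}{nT_k}\sum_{j=1}^kT_{j-1}^2e_{j-1}. \tag{12}
$$

Let $W=\max_{0\le k\le J}T_k^2e_k$. We have $T_k^2B(1/T_k)\le T^2B(1/T)$. Also $e_0\le4B(1/T_0)$, because $T_0\le1/R^2$. So (12) gives

$$
W\le4T^2B(1/T)+CT^2v+\frac{CJR^2T}n\,W .
$$

For $C_0$ large, this implies $W\lesssim T^2(B(1/T)+v)$. Substituting into (12) with $k=J$,

$$
e_J\le\Big(1+\frac{C'JR^2T}n\Big)B(1/T)+\frac{C'}nV(1/T).
$$

Take $T=4/(\sqrt\varepsilon\,\theta_-)$, so that $V(1/T)\le16V(\theta_-)/\varepsilon$ and $J\lesssim\mathcal L$. Let $n$ be a sufficiently large constant multiple of $(JR^2T+\kappa^2N)/\varepsilon$. Then (10) and (11) give $e_J\le(1+\varepsilon)\mathrm{Risk}(\hat w)$. The method uses $3nJ$ samples, as claimed. ∎

### B.6 Proof of Corollary 5.3

Let $k_0(\rho)=\frac12+\frac1\pi\arcsin\rho$ and $k_1(\rho)=\frac1\pi+\int_0^\rho k_0$. The kernel is $\Theta_L(\langle u,u'\rangle)$, where $G_0(\rho)=\Theta_0(\rho)=\rho$ and

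$$
G_h=k_1(G_{h-1}),\qquad\Theta_h=\Theta_{h-1}\,k_0(G_{h-1})+G_h
$$

(see [6, 12]). Thus $R^2=\Theta_L(1)=L+1$. All these functions have nonnegative Taylor coefficients. Write $\Theta_L(\rho)=\sum_jc_j\rho^j$.

**All targets are allowed.** For $L\ge2$, the constant and linear coefficients of $G_{L-1}$ are positive. The function $k_1$ has infinitely many positive coefficients. Hence every coefficient of $G_L$ is positive, and so is every $c_j$. The linear functions of $x=(\sqrt{c_j}\,u^{\otimes j})_j$ therefore include all polynomials in $u$. These are dense in $L^2$, so Assumption 3.1 holds.

**The distribution is spread.** We use a standard argument with entrywise powers (see, e.g., [20]). Coefficientwise, $\Theta_L\ge2^{1-L}\pi^{-1}\rho\arcsin\rho$. The coefficient of $\rho^{2j+1}$ in $\arcsin\rho$ is of order $(j+1)^{-3/2}$. Hence $\sum_{j\ge r}c_j\gtrsim2^{-L}r^{-1/2}$ for $r\ge1$.

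By a union bound, with probability at least $1-\varepsilon/32$ all pairs among $2N$ inputs satisfy $|\langle u,u'\rangle|\le1-\Delta$. Let $r=\lceil\log(4N)/\Delta\rceil$. For $j\ge r$, the $j$-th entrywise power of the matrix of inner products has unit diagonal and off-diagonal entries of size at most $1/(4N)$. By Gershgorin's theorem it is at least $I/2$. The lower powers are positive semidefinite.

We may therefore take $\mu\eqsim2^{-L}\sqrt{\Delta/\log(4N)}$. Substitute $\kappa\le2R^2/\mu$ into Theorems 5.1 and 5.2. ∎

### B.7 Proof of Corollary 5.5

Constants in this proof may depend on the instance. We have $V(\theta)\eqsim\theta^{-1/a}$ for bounded $\theta$, and $B(\theta)\gtrsim\min\{1,\theta^2\}$.

If $\lambda\le R^2$, Lemma 6.2 shows that ridge regression has risk $\gtrsim N^{1/a-1}$. If $\lambda>R^2$, apply Lemmas 6.1 and 6.2 with $\mu=\delta=0$, and put $\theta=\lambda/N$. The risk is $\gtrsim\theta^2+\theta^{-1/a}/N$ when $\theta\le1$, and $\gtrsim1$ otherwise. In all cases it is $\gtrsim N^{-2a/(2a+1)}$.

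For SGD, let $\lambda_*$ be the smallest eigenvalue with $f_i\ne0$. Take $n_0=n$ and $T=\log(n)/\lambda_*$. For large $n$, Lemma 6.3 gives risk $\lesssim\log(n)/n$ with $N_{\rm sgd}\lesssim n\log\log n$. The risk is thus $\lesssim\log^2(N_{\rm sgd})/N_{\rm sgd}$. Comparing the two rates proves the claim. ∎

## Appendix C. Proof of Theorem 5.4

The lower bound follows from Lemmas 6.1 and 6.2, since $B(\theta_-)\ge B(\theta_+)/\kappa^2$.

For the upper bound, let $\mathcal A$ be the event (2). We compare with the larger penalty $\nu=\lambda+R^2$. Any Gram matrix $K\succeq\mu I$ satisfies

$$
(K+\lambda)^{-2}\preceq4\kappa^2(K+\nu)^{-2}. \tag{13}
$$

**Variance.** Let $S=X^\top X$. By (6) with $s=\nu$,

$$
\mathbb E\|(K+\nu)^{-1}Xv_i\|^2=\mathbb E\,v_i^\top S(S+\nu)^{-2}v_i\le\min\Big\{\frac{N\lambda_i}{\nu^2},\ \frac2{N\lambda_i}\Big\}.
$$

Multiply by $\sigma^2\lambda_i$, sum over $i$, and use (13). The variance on $\mathcal A$ is at most $32\kappa^2V(\theta_+)/N$.

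**Dual coefficients.** For a sample of size $r\in\{N,N+1\}$, let $\alpha^{s}_{(r)}=(K+s)^{-1}Xw^*$. With $h=(H+\nu/r)^{-1}w^*$,

$$
\alpha^\nu_{(r)}=\frac{Xh}r+(K+\nu)^{-1}X\Big(H-\frac Sr\Big)h .
$$

We have $\|(K+\nu)^{-1}X\|^2\le1/(4\nu)$ and $\mathbb E\|(H-S/r)h\|^2\le R^2\|h\|_H^2/r$. Since $B(\nu/r)=(\nu/r)^2\|h\|_H^2$, it follows that

$$
\mathbb E\|\alpha^\nu_{(r)}\|^2\le\frac94\cdot\frac{\|h\|_H^2}r\le\frac94\cdot\frac{rB(\theta_+)}{\nu^2}. \tag{14}
$$

**Bias.** Let $u_s$ be the noiseless ridge estimate from $N$ examples with penalty $s$. Let $E_s=\langle x_{N+1},w^*-u_s\rangle$ be its residual on a fresh input.

If the $(N+1)$-point matrix $K+s$ is invertible, then $E_s$ equals the last entry of $\alpha^s_{(N+1)}$ times a Schur complement of that matrix. This Schur complement is at most $s+R^2$.

Let $\mathcal G'$ be the event that the $(N+1)$-point Gram matrix is at least $\mu I$. It is invariant under permutations of the points. Exchangeability, (13) and (14) give

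$$
\mathbb EE_\nu^2\le9B(\theta_+),\qquad\mathbb E[\mathbf 1_{\mathcal G'}E_\lambda^2]\le9\kappa^2B(\theta_+).
$$

It remains to treat $\mathcal A\setminus\mathcal G'$. For $X\in\mathcal A$, we have $\mathbb P(\mathcal G'\mid X)^N\ge\mathbb P(\mathcal G\mid X)\ge3/4$. So $\mathcal G'$ fails with conditional probability at most $1/N$.

Moreover, $u_\lambda-u_\nu=R^2X^\top(K+\nu)^{-1}\alpha^\lambda_{(N)}$. On $\mathcal A$, this and (13) give $(E_\lambda-E_\nu)^2\le\nu^2\kappa^2\|\alpha^\nu_{(N)}\|^2$. By (14),

$$
\mathbb E[\mathbf 1_{\mathcal A\setminus\mathcal G'}E_\lambda^2]\le18B(\theta_+)+\tfrac92\kappa^2B(\theta_+).
$$

Adding the two parts bounds the bias on $\mathcal A$ by $32\kappa^2B(\theta_+)$. ∎
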